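# Scale-free spurious communities and their melting in the absolute Potts model on Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a Potts model for community detection finds in thermal equilibrium when the network is pure noise and the number of communities is free. For $N$ nodes with independent standard Gaussian couplings, $q\ge 2N$ spin states, and any temperature $T$, we prove that the answer is governed by one size, $\xi=(T\log q)^2$. The following holds with high probability for community sizes above $C\log N$, where $C$ is an absolute constant. Each window $(n,Cn]$ with $C\xi\le n\le N/C$ contains at least one community and only boundedly many, and no community is smaller than $\xi/C$. Noise thus produces a size distribution $1/n$, whose communities of size $n$ melt at $T\asymp\sqrt n/\log q$. At zero temperature the size law holds at $n$ for every partition within energy $n^{3/2}$ of the optimum. It follows that the ground state has $\Theta(\log N)$ communities, and that the ground state energy of the $q$-state Potts glass approaches its large $q$ limit exponentially fast, but no faster. For dense unweighted random graphs at the resolution that centers the couplings, we prove the size law and the melting for sizes above $N^{9/10}$.

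## I. Introduction

Potts models turn the search for communities in a network into the search for low energy states of a spin glass [1,2]. They return a partition even when the network has no structure, since fluctuations alone make some groups of nodes denser than others [3]. To interpret their output, one needs to know what such partitions look like.

Hu, Ronhovde, and Nussinov [4] examined the "absolute Potts model" in a heat bath, with the number of communities left free. Their noise test plants communities with sizes distributed as $1/n$ and adds random edges at a density $p_{out}<1/2$. They estimated that a clique of $l$ nodes disorders at $T_\times\simeq(l-1)/\log q$, and argued that raising the number of states $q$ acts like raising $T$. At the excluded endpoint $p_{out}=1/2$ the couplings have mean zero, and the noise can build large communities of its own. We ask which sizes these communities have, and at what temperature each of them melts.

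Earlier work concerns the optimal value or a fixed number of states. Reichardt and Bornholdt [1] argued that the communities found in a random graph have equal sizes. McDiarmid and Skerman [5] determined the order of the modularity of such a graph. For fixed $q$, our model is the Potts glass [6,7], whose free energy was found by Panchenko [8]; see also Ref. [9]. Physics calculations predict that the states become unequally occupied [10]. Mourrat [11] proved this in a range of temperatures for $q\ge58$, and Kim [12] proved it at $T=0$ for $q\ge56$. These proofs exclude equal proportions without describing the true ones, which Ref. [12] lists as an open problem. We know of no published result on the communities of size $o(N)$ in this model, or on how they depend on $T$ and $q$.

For Gaussian couplings and $q\ge2N$, we determine up to constant factors all community sizes above order $\log N$. They form a geometric hierarchy that starts at order $N$ and is cut off at order $\xi=(T\log q)^2$. The noise therefore reproduces the exponent $-1$ that the noise test plants, and $q$ trades against $T$ through the product $T\log q$. For unweighted graphs we obtain the same picture above size $N^{9/10}$.

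The main difficulty is that a small community carries far less energy than the fluctuations of the total. A small change of the couplings may rearrange all the larger communities. We deal with this by counting the sets of nodes that are cheap to isolate, through an induction from large scales to small ones. The resulting bound is an analog of the pseudogap in the local fields of a spin glass [13]. Two familiar ideas enter its proof. One is the independence used in the cavity method [14]. The other is that a ground state survives when the couplings are changed in its favor (see, e.g., Ref. [15]).

Section II defines the model and Sec. III the noise networks. Section IV states the results. We bound the free energy of isolating nodes in Sec. V, derive the size law in Sec. VI, and treat unweighted networks in Sec. VII. Appendices A and B contain the Gaussian estimates.

## II. Potts Hamiltonian

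The Hamiltonian is
$$H=-\sum_{i<j}J_{ij}\,\delta(\sigma_i,\sigma_j),\qquad \sigma_i\in\{1,\dots,q\}.\tag{1}$$
For a graph with adjacency matrix $A$, the absolute Potts model [2,4] takes $J_{ij}=A_{ij}-\gamma(1-A_{ij})$. For $\gamma=1$, minimizing $H$ with no limit on $q$ is correlation clustering [16].

The energy depends only on the partition $\pi$ of the nodes into communities of equal spin. We write $W_J(\pi)=-H(\pi)$. A partition with $K$ communities has weight
$$w(\pi)=q(q-1)\cdots(q-K+1)\,e^{W_J(\pi)/T},\tag{2}$$
and the Gibbs distribution $\mu$ is proportional to $w$. Unless stated otherwise, $q\ge2N$. Each additional community then multiplies the prefactor in Eq. (2) by a number between $q/2$ and $q$. For a family $\mathcal A$ of partitions, we define its *free energy cost* $F(\mathcal A)$, and we set
$$F(\mathcal A)=-T\log\mu(\mathcal A),\qquad\theta=T\log q,\qquad\xi=\theta^2 .$$

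Let $U_n(\pi)$ be the union of the communities with at most $n$ nodes. We put $J_{vv}=0$, $J(v,B)=\sum_{u\in B}J_{vu}$, $J(B,B')=\sum_{v\in B}J(v,B')$, and $J(B)=J(B,B)/2$. The matrix $J_S$ keeps only the couplings inside $S$, and $\|J_S\|$ is its operator norm. Every partition satisfies
$$|W_{J_S}(\pi)|\le |S|\,\|J_S\|/2 .\tag{3}$$

## III. Construction of the noise networks

In the *Gaussian network*, the $J_{ij}$ with $i<j$ are independent standard normal variables. In a *bounded network*, they are independent copies of a fixed bounded variable with mean zero and variance one.

A random graph of density $1/2$ with $\gamma=1$ is a bounded network. So is a random graph of any fixed density $p\in(0,1)$ with $\gamma=p/(1-p)$, once the couplings are divided by $\sqrt\gamma$. The noise test at $p_{out}=1/2$ differs from a bounded network in at most $N^{4/3}$ couplings, provided that its planted communities have at most $N^{1/3}$ nodes.

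## IV. Community sizes and crossover temperatures

### A. The size law

Given a constant $C$, call a partition *regular at $n$* if $|U_n|\le Cn$ and some community has size in $(n,Cn]$. The first condition allows at most $2C$ communities with size in $(n/2,n]$. Regularity over a range of sizes thus means a bounded, nonzero number of communities in each window of ratio $C$. This is the sense in which the distribution is $1/n$.

**Theorem 1.** *There is an absolute integer $C$ such that for all large $N$, every $q\ge2N$, and every $T>0$, the Gaussian network has the following properties with probability at least $1-1/N$. For every integer $n$ with $C\log N\le n\le N$:*

*(a) if $C\xi\le n\le N/C$, then $\mu(\text{not regular at }n)\le e^{-n^{3/2}/T}$;*

*(b) if $n\le\xi/C$, then $\mu(\text{some community has size }n)\le(qn/N)^{-n/6}$.*

**Theorem 2.** *Consider a bounded network with $N$ large, $q\ge2N$, and $T>0$. With probability at least $1-1/N$, statements (a) and (b) hold for all integers $n\in[N^{9/10},N]$, with both bounds replaced by $e^{-n^{3/2}/(2T)}$. They continue to hold if any $N^{4/3}$ couplings are changed by bounded amounts.*

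Below, $c$ and $C'$ denote positive constants that may change from line to line. They never depend on $N$, $q$, or $T$.

### B. The crossover temperature

Call a community *visible* if it has at least $C\log N$ nodes.

**Corollary 1.** *Sample a partition from $\mu$ on the Gaussian network, with $q\ge2N$. The following holds with probability tending to one. If $\log N\le\xi\le cN$, there are $\Theta(\log(N/\xi))$ visible communities, and the smallest has size $\Theta(\xi)$. If $\xi\ge CN$, there are none.*

*Proof.* The bounds of Theorem 1 sum to $o(1)$ over $n$, since $n^{3/2}/T\ge n\log q$ in part (a). When $\log N\le\xi\le cN$, part (a) gives $\Theta(\log(N/\xi))$ communities larger than $C\xi$, one of which has size $O(\xi)$. It also shows that only $O(1)$ communities have size in $(\xi/C,C\xi]$. Part (b) excludes the remaining visible sizes, and it excludes all of them when $\xi\ge CN$. ∎

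The hierarchy therefore melts from the bottom. Size $n$ disappears at $T_\times(n)\asymp\sqrt n/\log q$, and the last visible community disappears at $T\asymp\sqrt N/\log q$. This has the form of the clique estimate of Ref. [4], with a binding energy per node of order $\sqrt n$ in place of $n$.

### C. Zero temperature

In this subsection $q$ may be small. Let $E_q$ be the minimum of $H$ over partitions with at most $q$ communities, and let $E_\infty$ be the unrestricted minimum.

**Corollary 2.** *For the Gaussian network, with probability tending to one:*

*(a) for each integer $n\in[C\log N,N/C]$, every partition with $H<E_\infty+n^{3/2}$ is regular at $n$;*

*(b) the unrestricted ground state has $\Theta(\log N)$ communities;*

*(c) for $1\le q\le c\log N$,*
$$e^{-C'q}\le (E_q-E_\infty)/N^{3/2}\le C'e^{-cq}.$$

*Proof.* Fix $N$ and apply Theorem 1 with $2N$ states and $T=1/i$. With probability at least $1-1/N$, its conclusion holds for infinitely many $i$. Since $F(\mathcal A)\to\min_{\mathcal A}H-E_\infty$ as $T\to0$, this gives (a).

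By (a), the ground state has $\Theta(\log N)$ communities larger than $\lceil C\log N\rceil$. The others contain $O(\log N)$ nodes in total, which proves (b).

For (c), put $n=\lfloor N/C^{q+1}\rfloor$. A partition with $H<E_\infty+n^{3/2}$ is regular at $n,Cn,\dots,C^qn$, so it has more than $q$ communities. This is the lower bound.

For the upper bound, regularity shows that the ground state has $O(r+1)$ communities larger than $2^{-r}N$, as long as $2^{-r}N\ge\sqrt N$. It also shows that the other communities hold $O(2^{-r}N)$ nodes. Hence at most $C'e^{-cq}N$ nodes lie outside the $q-1$ largest communities. Merging these nodes into one community costs at most $C'e^{-cq}N^{3/2}$, by Eqs. (3) and (A2). ∎

Parts (a) and (c) also describe the usual Potts glass with a large fixed $q$. Its ground state is regular at all sizes from $C'e^{-cq}N$ to $N/C$. The symmetry breaking of Refs. [11,12] thus takes the form of a geometric sequence of occupations at $T=0$.

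## V. Free energy of isolating a set of nodes

In Secs. V and VI the network is Gaussian. We fix a sufficiently large integer $\kappa$ that is a fourth power, and we take $N$ large in terms of $\kappa$. In this section $O(\cdot)$ hides constants that do not depend on $\kappa$. We often use $\sum_i x_i^k\le(\sum_i x_i)^k$ for $x_i\ge0$.

### A. Profiles

A *scale* is one of the numbers $1,2,4,\dots$. The scale of a community is the least scale not below its size. For each scale $m\ge2$, divide $(m/2,m]$ into $2\kappa$ *bins* of the form $(2^{-1/(2\kappa)}x,x]$. A *profile* $h$ assigns an integer in $[0,2\kappa]$ to each bin, and assigns zero to the bins beyond $N$. There are at most $N^{C_0}$ profiles, with $C_0=C_0(\kappa)$.

For a scale $n$, let $\mathcal P_n=\mathcal P_n(h)$ consist of the partitions such that

- $|U_m|\le\kappa m$ for every scale $m\ge n$, and
- each bin $I\subset(n,\infty)$ contains the sizes of exactly $h(I)$ communities.

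The first condition allows fewer than $2\kappa$ communities of each scale above $n$. Every partition satisfying it therefore lies in some $\mathcal P_n(h)$. For fixed $h$, the classes increase with $n$ and are invariant under relabeling the nodes. For fixed $n$, any two classes are equal or disjoint.

For a set $S$ of $k\ge1$ nodes, let $\mathcal P_n^S$ consist of the members of $\mathcal P_n$ in which every node of $S$ is a singleton. This family is empty unless $k\le\kappa n$. Let $\mathcal U_n^S$ consist of the members of $\mathcal P_n$ with $U_n=S$. Splitting $S$ into singletons maps $\mathcal U_n^S$ into $\mathcal P_n^S$, and the map is at most $k^k$-to-one. By Eqs. (2) and (3),
$$F(\mathcal P_n^S)\le F(\mathcal U_n^S)+k\big(\theta+\|J_S\|/2\big).\tag{4}$$

The expected number of $k$-sets that can be isolated at a cost of $t$ per node is
$$\mathcal N(k,n,t)=\binom Nk\,\mathbb P\big(F(\mathcal P_n^S)\le kt\big).$$

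**Proposition 1.** *Let $\eta=\kappa^{-8}$. For every profile and every scale $n\ge\xi/\eta^2$,*
$$\mathcal N(k,n,\eta\sqrt n)\le(\kappa^2n/k)^k\quad\text{for all }1\le k\le N.\tag{5}$$

The right side does not contain $N$. The cheap sets are no more numerous than the $k$-subsets of a pool of order $n$ nodes.

We fix a profile and use downward induction on the scale. **Lemmas 1–3 each assume that Eq. (5) holds at every scale larger than $s$.**

### B. Resampling the couplings

Let $\mathcal F_S$ be generated by the couplings with no end in $S$ and by an independent random variable used for sampling. The weights of the members of $\mathcal P_s^S$ are $\mathcal F_S$-measurable.

Let $X$ be the orthogonal projection of $J$ onto an $\mathcal F_S$-measurable subspace of arrays supported on the pairs that meet $S$. Put $|X|=\max_\pi|W_X(\pi)|$.

**Lemma 1.** *Let $t\ge\sqrt s$ and suppose that $\mathbb P(|X|\le kt\mid\mathcal F_S)\ge1/2$. Let $\mathcal E\subseteq\{|X|\le kt\}$ be an event determined by $X$ and $\mathcal F_S$, with $\mathbb P(\mathcal E\mid\mathcal F_S)\le p$. Then*
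$$\binom Nk\,\mathbb P\big(\mathcal E,\ F(\mathcal P_s^S)\le kt\big)\le p\,(\kappa^{19}t^2/k)^k .$$

*Proof.* Given $\mathcal F_S$, let $X'$ be a copy of $X$ independent of $J$, and put $J'=J-X+X'$. Then $J'$ has the law of $J$, and it is independent of $X$ given $\mathcal F_S$.

On the event in the lemma, $|X'|\le kt$ with conditional probability at least $1/2$. In that case, passing to $J'$ leaves the weight of $\mathcal P_s^S$ unchanged and multiplies the total weight by at most $e^{2kt/T}$. The cost of $\mathcal P_s^S$ under $J'$ is then at most $3kt$.

Let $m>s$ be the least scale with $\eta\sqrt m\ge3t$. Since $\mathcal P_s^S\subseteq\mathcal P_m^S$, conditional independence bounds the left side by $2p\,\mathcal N(k,m,\eta\sqrt m)$. Now use Eq. (5) and $m<18\kappa^{16}t^2$. ∎

For a partition $\rho$, call $(S,\rho)$ *$(\lambda,s)$-tame* if $\|J_S\|\le\lambda\sqrt s$ and
$$R(B):=\sum_{v\in S}|J(v,B)|\le\lambda k\,2^{5j/8}\sqrt s$$
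for every $j\ge1$ and every community $B$ of $\rho$ of scale $2^js$.

**Lemma 2.** *Let $\lambda\ge\kappa^2$, and let $\rho\in\mathcal P_s^S$ be $\mathcal F_S$-measurable. Then*
$$\binom Nk\,\mathbb P\Big(F(\mathcal P_s^S)\le k(\lambda\sqrt s+\|J_S\|),\ (S,\rho)\text{ is not }(\lambda,s)\text{-tame}\Big)\le(e^{-\lambda}s/k)^k .$$

*Proof.* First consider the events $y\sqrt s<\|J_S\|\le2y\sqrt s$, where $y=2^i\lambda$ and $i\ge0$. By Eq. (A1) and $k\le\kappa s$, such an event has probability at most $e^{-y^2s/16}\le e^{-\kappa yk/16}$. Lemma 1, with $X=J_S$ and $t=3y\sqrt s$, bounds its contribution by
$$\big(9\kappa^{19}y^2e^{-\kappa y/16}\,s/k\big)^k .$$

In the remaining case $\|J_S\|\le\lambda\sqrt s$, so $F(\mathcal P_s^S)\le2\lambda k\sqrt s$. List the fewer than $2\kappa$ communities of $\rho$ of scale $m=2^js$ in the order of their least nodes. For one of them, $B$, consider the events
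$$yk\sqrt m<R(B)\le2yk\sqrt m,\qquad y=2^{i+j/8}\lambda,\quad i\ge0.$$
Given $\mathcal F_S$, the variable $R(B)$ is a maximum of $2^k$ centered Gaussians of variance at most $km$. The event therefore has conditional probability at most $(2e^{-y^2/2})^k$.

Take $X_{vu}=J(v,B)/|B|$ for $v\in S$ and $u\in B$, and zero on other pairs. Then $|X|\le R(B)$. Apply Lemma 1 with $t=2y\sqrt m$. Since $2^j\le y^8$, the contribution is at most
$$\big(8\kappa^{19}y^{10}e^{-y^2/2}\,s/k\big)^k .$$
For large $\kappa$, the coefficients of $s/k$ in all these contributions sum to at most $e^{-\lambda}$. ∎

### C. Reinforcing a partition

**Lemma 3.** *Let $n\le s$ be scales, and suppose that $h$ vanishes on $(2n,2s]$. If $\theta/\sqrt s\le\alpha\le9\kappa^2$, then*
$$\mathcal N(k,n,\alpha\sqrt s)\le\left[\frac sk\left(50\kappa\,e^{\kappa^8\alpha}\sqrt{\frac ns}+\frac12\right)\right]^k .$$

*Proof.* Put $t=\alpha\sqrt s\ge\theta$ and $\lambda=\kappa^3$. We may assume that $\mathcal P_n^S$ is nonempty. Let $\mathcal E_S$ be the event $F(\mathcal P_n^S)\le kt$. Sample $\rho$ from $\nu_J=\mu(\cdot\mid\mathcal P_n^S)$ in an $\mathcal F_S$-measurable way. We will shift the couplings in favor of $\rho$, so that most of $S$ is forced into small communities.

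*Step 1: tameness.* Call $(J,\rho)$ *good* if both of the following hold:

- $(S,\rho)$ is $(\lambda,s)$-tame;
- $(U_m(\rho),\rho)$ is $(\lambda,m)$-tame for each scale $m>s$ with $|U_m(\rho)|>m/2$.

We claim that
$$\sum_{|S|=k}\mathbb P(\mathcal E_S,\text{ not good})\le\big(s/(2k)\big)^k.\tag{6}$$
By Lemma 2, failure of the first condition contributes at most $(e^{-\lambda}s/k)^k$.

For the second condition, fix $m$ and a set $S'\supseteq S$ of size $k'\in(m/2,\kappa m]$. Condition on $J$ and on $U_m(\rho)=S'$. Each constraint on $\rho$ now concerns only its partition of $S'$ or only its partition of the complement. The weight (2) also factorizes, because $h$ fixes the number of communities in the complement. The law of those communities therefore does not depend on $S$ or on the couplings that meet $S'$. Together with the singletons of $S'$, they have the law of an $\mathcal F_{S'}$-measurable member of $\mathcal P_m^{S'}$.

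The case $\nu_J(U_m=S')\le q^{-2k'}$ contributes probability at most $q^{-2k'}$. In the other case, on $\mathcal E_S$, we have $F(\mathcal U_m^{S'})\le kt+2k'\theta$. Equation (4) then gives
$$F(\mathcal P_m^{S'})\le k'(4t+\|J_{S'}\|)\le k'(\lambda\sqrt m+\|J_{S'}\|),$$
so Lemma 2 applies to $S'$ at scale $m$. Each $S'$ contains at most $2^{k'}$ sets $S$. For given $m$ and $k'$, the sum over $S$ and $S'$ is therefore at most
$$2^{k'}\big[N^{-k'}+(2e^{-\lambda})^{k'}\big]\le(6e^{-\lambda})^{k'}.$$
Each $k'\ge k$ occurs for at most $\kappa$ scales $m$. The total is at most $2\kappa(6e^{-\lambda})^k\le(12\kappa^2e^{-\lambda}s/k)^k$, and Eq. (6) follows.

*Step 2: the shift and its cost.* Call a community $B$ *large* if $|B|>s$, and write its scale as $2^{j(B)}s$. Put $a=32\kappa kt$. With $B\ne B'$ ranging over the large communities of $\rho$, define a symmetric array $D=D(\rho)$ by
$$D_{uv}=\begin{cases}a/|B|^2,&u,v\in B,\\ -a/(|B||B'|),&u\in B,\ v\in B',\\ -16\,t\,j(B)/|B|,&u\in B,\ v\in S,\end{cases}$$
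and $D_{uv}=0$ on all other pairs. We show that if $(J,\rho)$ is good, then
$$\sum_{u<v}\big(J_{uv}D_{uv}+D_{uv}^2/2\big)\le\kappa^8\alpha k.\tag{7}$$

There are fewer than $2\kappa$ large communities of each scale, so $\sum_B1/|B|\le4\kappa/s$. Using $k\le\kappa s$, we obtain
$$\sum_{u<v}D_{uv}^2\le(4\kappa a/s)^2+O(\kappa kt^2/s)=O(\kappa^5\alpha^2k).$$
Tameness of $(S,\rho)$ bounds the part of $\sum J_{uv}D_{uv}$ that comes from pairs meeting $S$ by
$$O\Big(\kappa\lambda\alpha k\sum_{j\ge1}j\,2^{-3j/8}\Big)=O(\kappa\lambda\alpha k).$$
Next let $B$ have scale $m>s$ and let $B'$ have scale $2^im$, where $i\ge0$ and $B=B'$ is allowed. Tameness of $(U_m(\rho),\rho)$ gives
$$\frac{|J(B,B')|}{|B||B'|}\le\frac{4\kappa\lambda\,2^{-3i/8}}{\sqrt m}.$$
Here we use the operator norm when $i=0$, and $R(B')$ when $i\ge1$. The pairs not meeting $S$ thus contribute $O(a\kappa^3\lambda/\sqrt s)=O(\kappa^4\lambda\alpha k)$. All three bounds are $O(\kappa^7\alpha k)$, which proves Eq. (7).

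*Step 3: the effect on competitors.* For any partition $\pi$, let $L(\pi)=W_D(\rho)-W_D(\pi)$. This is the sum of $|D_{uv}|$ over the pairs on which $\pi$ and $\rho$ disagree, so $L\ge0$.

Set $i_\pi(v)=j-1$ if the community of $v$ in $\pi$ has scale $2^js$ with $j\ge2$, and set $i_\pi(v)=0$ otherwise. Define
$$\mathcal G_S=\Big\{\pi\in\mathcal P_n:\ \sum_{v\in S}i_\pi(v)\le k/2\Big\}\supseteq\mathcal P_n^S .$$
We claim that
$$L(\pi)\ge4kt\quad\text{for all }\pi\in\mathcal P_n\setminus\mathcal G_S.\tag{8}$$

Suppose that $\pi\in\mathcal P_n$ and $L(\pi)<4kt$. Put $\epsilon=1/(4\kappa)$, and note that $1-\epsilon\ge2^{-1/(2\kappa)}$.

Each large community $B$ of $\rho$ has more than $(1-\epsilon)|B|$ of its nodes in a single community $B^*$ of $\pi$. Otherwise $\pi$ separates at least $\epsilon|B|^2/2$ pairs of $B$, and $L\ge a\epsilon/2=4kt$. The map $B\mapsto B^*$ is injective, since two communities with the same image would give $L\ge a/4\ge4kt$.

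Now fix $j\ge2$. The interval $(2^{j-2}s,2^{j-1}s]$ has $2\kappa$ bins and contains fewer than $2\kappa$ community sizes. Hence $h$ vanishes on one of its bins, say $(2^{-1/(2\kappa)}x,x]$. If $|B|>x$, then $|B^*|>2^{-1/(2\kappa)}x$, and so $|B^*|>x$. The partitions $\rho$ and $\pi$ have equally many communities larger than $x$. The map is therefore a bijection between these communities.

In particular, every community of $\pi$ of scale $2^js$ equals $B^*$ for some $B$ with $j(B)\ge j-1$. A node $v\in S$ in that community is joined to at least half of $B$, so it contributes at least $8t\,i_\pi(v)$ to $L$. Thus $\sum_{v\in S}i_\pi(v)<k/2$, which proves Eq. (8).

*Step 4: change of measure.* The pair $(J,\rho)$ has density $f(J,\rho)=\varphi(J)\nu_J(\rho)$, where $\varphi$ is the Gaussian density. Let
$$z=\sum_{\pi}\nu_J(\pi)e^{-L(\pi)/T}\le1 .$$
Then $\nu_{J+D}(\rho)=\nu_J(\rho)/z$. For good pairs, Eq. (7) gives
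$$f(J,\rho)\le e^{\kappa^8\alpha k}\,z\,f(J+D,\rho).\tag{9}$$
For each fixed $\rho$, the map $J\mapsto J+D(\rho)$ is a translation. Integrating Eq. (9) shows that the good pairs with $z\le q^{-2k}$ have probability at most $e^{\kappa^8\alpha k}q^{-2k}$.

Suppose instead that $z>q^{-2k}$ and that $\mathcal E_S$ holds. Let $\Omega$ be the total weight under $J$, multiplied by $e^{W_D(\rho)/T}$. Under $J+D$, the weight of $\mathcal P_n^S$ is at least $ze^{-kt/T}\Omega\ge e^{-3kt/T}\Omega$. By Eq. (8), the weight of $\mathcal P_n\setminus\mathcal G_S$ is at most $e^{-4kt/T}\Omega$. Hence $\mu(\mathcal G_S\mid\mathcal P_n)\ge1/2$ under $J+D$. Equation (9) and Markov's inequality now yield
$$\mathbb P(\mathcal E_S,\text{ good})\le e^{\kappa^8\alpha k}\big[q^{-2k}+2\,\mathbb E\,\mu(\mathcal G_S\mid\mathcal P_n)\big].\tag{10}$$

*Step 5: counting.* Fix $\pi\in\mathcal P_n$ and put $\omega=n/(4s)$. The assumption on $h$ gives $|U_{2s}|=|U_{2n}|\le2\kappa n$. Therefore
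$$\sum_v\omega^{i_\pi(v)}\le2\kappa n+\sum_{i\ge1}\kappa2^{i+1}s\,\omega^i\le4\kappa n .$$
The number of $k$-sets $S$ with $\pi\in\mathcal G_S$ is thus at most
$$\omega^{-k/2}(4\kappa n)^k/k!\le(8e\kappa\sqrt{ns}/k)^k .$$
Summing Eq. (10) over $S$ gives at most $(50\kappa e^{\kappa^8\alpha}\sqrt{ns}/k)^k$. Adding Eq. (6) proves the lemma. ∎

*Proof of Proposition 1.* For $n\ge N$, use $\binom Nk\le(eN/k)^k$. For a smaller scale $n\ge\xi/\eta^2$, assume Eq. (5) at all larger scales. Lemma 3 with $s=n$ and $\alpha=\eta$ gives the bound $[(50e\kappa+1)n/k]^k\le(\kappa^2n/k)^k$. ∎

Lemmas 1–3 are now available at every scale $s\ge\xi/\eta^2$.

## VI. Derivation of the size law

Put $n_0=\max(\xi/\eta^2,\,C_1\log N)$, where $C_1$ is large in terms of $\kappa$. For $n\ge n_0$,
$$\theta\le\eta\sqrt n,\qquad e^{\sqrt n/T}\ge q^2.\tag{11}$$
We will exclude four exceptional events, one in each subsection and the failure of Eq. (A2). Each has probability at most $N^{-2}$.

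### A. Small communities hold few nodes

Consider a profile $h$, a scale $s\ge n_0$, and a set $S$ of size $k>s/2$. Call this triple *cheap* if $F(\mathcal U_s^S)\le10k\sqrt s$. We show that, outside an exceptional event, all cheap triples satisfy
$$\|J_S\|\le\kappa^2\sqrt s\quad\text{and}\quad k\le\kappa s/2.\tag{12}$$

By Eq. (4), a cheap triple has $F(\mathcal P_s^S)\le k(11\sqrt s+\|J_S\|/2)$. Fix $h$, $s$, and $k$, and apply Lemma 2 with $\lambda=\kappa^2$ and any fixed $\rho\in\mathcal P_s^S$. The expected number of cheap triples that violate the norm bound is at most $(2e^{-\kappa^2})^k\le e^{-k}$.

Now suppose that the norm bound holds and $\kappa s/2<k\le\kappa s$. Let $M(S)$ be the maximum of $W_J$ over partitions of $S$. Let $M_s(S)$ be the maximum over those with parts of size at most $s$.

In each member of $\mathcal U_s^S$, replace the partition of $S$ by one attaining $M(S)$. This map is at most $q^k$-to-one, and it reduces the prefactor in Eq. (2) by a factor of at most $q^k$. Hence
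$$M(S)-M_s(S)\le F(\mathcal U_s^S)+2k\theta\le12k\sqrt s .$$
The event $M(S)-M_s(S)\le12k\sqrt s$ depends only on $J_S$. By Lemma 4 of Appendix B, it has probability at most $e^{-c\kappa^{1/4}k}$, with $c$ independent of $\kappa$. Lemma 1, with $X=J_S$ and $t=\kappa^2\sqrt s$, bounds the expected number of such cheap triples by
$$e^{-c\kappa^{1/4}k}(\kappa^{23}s/k)^k\le e^{-k}.$$
Since $k>(C_1/2)\log N$, a union bound over $h$, $s$, and $k$ proves Eq. (12).

For a scale $n\ge n_0$, let $\mathcal R_n$ consist of the partitions for which $S=U_s$ satisfies Eq. (12) at every scale $s\ge n$ with $|U_s|>s/2$.

If a partition is not in $\mathcal R_n$, take the largest scale $s$ at which it fails. Then $|U_s|\le|U_{2s}|\le\kappa s$, so the partition lies in $\mathcal U_s^S(h)$ for some $h$, with $S=U_s$. This triple is not cheap. Summing over such triples and using Eq. (11), we obtain
$$\mu(\mathcal R_n^c)\le N^{C_0+1}\sum_{k>n/2}N^ke^{-10k\sqrt n/T}\le e^{-4n^{3/2}/T}.\tag{13}$$

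### B. No scale is skipped

Let $n\ge n_0$ be a scale with $\kappa n<N$. Every $\pi\in\mathcal R_n$ has $|U_{2n}|\le\kappa n$, so it has a community larger than $2n$. Let $B$ be a smallest such community, with ties broken by a fixed rule. We show that $|B|>8C_2n$ is improbable for a large constant $C_2=C_2(\kappa)$.

Suppose that $B$ has scale $8s$ with $s>C_2n$. For $S\subset B$ with $|S|=n$, form $\pi_S$ by making the nodes of $S$ singletons. For every scale $m\ge n$,
$$|U_m(\pi_S)|\le\kappa m/2+n+m\le\kappa m .$$
Also $|B\setminus S|>3s$. All the $\pi_S$ therefore lie in one class $\mathcal P_n(h)$, and $h$ vanishes on $(2n,2s]$. Let $\mathcal A=\mathcal A(n,s,h)$ consist of the $\pi\in\mathcal R_n$ that give this scale and class.

For $\pi\in\mathcal A$ we have $\|J_B\|\le\|J_{U_{8s}}\|\le\kappa^2\sqrt{8s}$. Since $\sum_{v\in B}J(v,B)^2\le|B|\,\|J_B\|^2$, at least $3s$ nodes of $B$ satisfy $|J(v,B)|\le2\|J_B\|$. Call a set $S$ of $n$ such nodes *loose* for $\pi$. There are at least $(3s/n)^n$ loose sets, and each satisfies
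$$W_J(\pi)-W_J(\pi_S)=\sum_{v\in S}J(v,B)-J(S)\le\tfrac52n\|J_B\|\le8\kappa^2n\sqrt s .$$

Assume that $F(\mathcal A)\le4n^{3/2}$. The probabilities $\mu(S\text{ is loose}\mid\mathcal A)$ sum over $S$ to at least $(3s/n)^n$. Those below $N^{-n}$ sum to at most one. Hence at least $(2s/n)^n$ of them are $N^{-n}$ or more.

For fixed $S$, the map $\pi\mapsto\pi_S$ is at most $N$-to-one, and it does not reduce the prefactor in Eq. (2). Each of the sets just found therefore has
$$F(\mathcal P_n^S)\le4n^{3/2}+(n+1)\theta+8\kappa^2n\sqrt s\le9\kappa^2n\sqrt s .$$
On the other hand, Lemma 3 with $\alpha=9\kappa^2$ gives $\mathcal N(n,n,9\kappa^2\sqrt s)\le(s/n)^n$ once $C_2$ is large. Markov's inequality yields
$$\mathbb P\big(F(\mathcal A)\le4n^{3/2}\big)\le2^{-n}.$$

Take a union bound over $n$, $s$, and $h$, and combine the result with Eq. (13). Apart from Gibbs probability $N^{C_0+1}e^{-4n^{3/2}/T}\le e^{-n^{3/2}/T}$, a partition has $|U_n|\le\kappa n/2$ and a community with size in $(2n,8C_2n]$. Rounding an arbitrary integer up to a scale, and taking $C$ large, proves Theorem 1(a).

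### C. Melting below $\xi$

Let $n\le N$ be an integer with $C\log N\le n\le\xi/C$. Then $n_0=\xi/\eta^2$. Let $s<2\xi/\eta^2$ be the least scale not below $n_0$. By Eqs. (11) and (13), the partitions outside all classes $\mathcal P_s(h)$ have Gibbs probability at most $q^{-n}$.

For $|B|=n$, let $\mathcal Q_B$ consist of the members of $\mathcal P_s(h)$ in which $B$ is a community. Splitting $B$ into singletons is injective, so
$$\mu(\mathcal Q_B)\le(2/q)^{n-1}e^{J(B)/T}\mu(\mathcal P_s^B).\tag{14}$$
A member of $\mathcal P_s$ has at most $r=\min(\kappa s,N)$ singletons. Summing over $B$ and over the distinct classes gives
$$\sum\mu(\mathcal P_s^B)\le(er/n)^n.\tag{15}$$

*Case 1: $\xi>n\sqrt q$.* Here $T>\sqrt n\,q^{1/4}/\log q$. Equations (3) and (A2) then give $J(B)\le nT$ for all $B$. By Eqs. (14) and (15),
$$\sum\mu(\mathcal Q_B)\le(2/q)^{n-1}(e^2N/n)^n\le N\Big(\frac{2e^2N}{qn}\Big)^{n-1}\le(qn/N)^{-n/2}.$$
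The last step uses $qn/N\ge2n\ge2\log N$.

*Case 2: $\xi\le n\sqrt q$.* By the same two equations, the sets with $J(B)\le n\theta/4$ contribute at most
$$q\,\big(4e\kappa\eta^{-2}q^{-1/4}\big)^n\le q^{-n/5}.$$
We claim that, outside an exceptional event, every other set has $\mu(\mathcal Q_B)\le q^{-2n}$ in every class. These sets then contribute at most $N^{C_0+n}q^{-2n}\le q^{-n/2}$.

If $B$ violates the claim, Eq. (14) gives $F(\mathcal P_s^B)\le2n\theta+J(B)\le9J(B)$. Consider the events $ny<J(B)\le2ny$, where $y=2^i\theta/4$ and $i\ge0$. Each has probability at most $e^{-y^2}$.

Let $X$ be the projection of $J$ onto the indicator of the pairs inside $B$, so that $|X|=|J(B)|$. Apply Lemma 1 with $S=B$ and $t=18y/\eta\ge\sqrt s$. For a constant $C_3=C_3(\kappa)$, the expected number of violations with this $y$ is at most
$$e^{-y^2}(C_3y^2/n)^n\le e^{-y^2/2},$$
because $y^2/n\ge C/16$ and $C$ is large. The sum over $i$ is at most $2e^{-\xi/32}$. Since $\xi\ge C^2\log N$, a union bound over $h$ and $n$ proves the claim.

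In both cases the total Gibbs probability is at most $(qn/N)^{-n/6}$. This completes the proof of Theorem 1. ∎

## VII. Unweighted networks

Theorem 1 bounds free energy costs from below. Such bounds transfer to other distributions by Lindeberg's replacement method, as in Refs. [17,18].

*Proof of Theorem 2.* Let $\mathcal A$ be the family of partitions in Theorem 1(a) or 1(b), for some $n\ge N^{9/10}$. It does not depend on $J$, and we may assume that it is nonempty.

For the Gaussian network, $F(\mathcal A)\ge n^{3/2}$ with probability at least $1-1/N$. In case (b), this follows from $qn/N\ge q^{9/10}$ and $\theta\ge\sqrt{Cn}$, since we may take $C\ge49$. As $F\ge0$, the Gaussian mean of $F(\mathcal A)$ is at least $(1-1/N)n^{3/2}$.

The cost $F(\mathcal A)$ is a difference of two functions of the form $T\log\sum_\pi e^{g(\pi)/T}$, with $g=T\log w$. Keep $g$ fixed and replace the two explicit factors $T$ by $T'=\max(T,N^{1/3})$. There are at most $N^N$ partitions, so each function changes by at most $N^{4/3}\log N$.

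The new functions have third derivatives in each coupling bounded by $T'^{-2}\le N^{-2/3}$. Replace the couplings one at a time and expand to second order. The first two moments agree, so the means change by $O(N^2N^{-2/3})$ in total. For the bounded network we obtain
$$\mathbb EF(\mathcal A)\ge n^{3/2}-O(N^{4/3}\log N).$$

A bounded change in one coupling changes $F(\mathcal A)$ by $O(1)$. By the bounded differences inequality [19], a deviation of $N^{4/3}$ from the mean has probability at most $2e^{-cN^{2/3}}$. This allows a union bound over the at most $2N$ families. Changing $N^{4/3}$ couplings costs a further $O(N^{4/3})$. All these errors are $o(n^{3/2})$, because $n^{3/2}\ge N^{27/20}$. ∎

Letting $T\to0$ as in Corollary 2 shows that, with high probability, every ground state of a bounded network is regular from $N^{9/10}$ to $N/C$. Up to rescaling, this includes the Hamiltonian of Ref. [1] with couplings $A_{ij}-p$ on a random graph of fixed density $p$. Its communities are therefore not of equal size.

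## VIII. Conclusions

On Gaussian noise with $q\ge2N$, the absolute Potts model has communities at every scale between order $\max[\log N,(T\log q)^2]$ and order $N$. Raising $T$ or $q$ removes them from the smallest upward. On a dense unweighted network with centered couplings, the same holds above size $N^{9/10}$. A power law with exponent $-1$ in the output of this model is thus not by itself evidence of structure.

The results concern equilibrium and do not address the time that a heat bath algorithm needs to reach it. Our constants are too large to give predictions at simulated system sizes. We have not proved the size law below $N^{9/10}$ for unweighted networks, because Lemmas 1 and 3 use Gaussian projections and translations. It also remains open whether the ratio of consecutive community sizes tends to a limit deep inside the hierarchy.

## Appendix A: Gaussian estimates

We use three standard facts [19,20].

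- An $\ell$-Lipschitz function of independent standard Gaussians exceeds its mean by $x$ with probability at most $e^{-x^2/(2\ell^2)}$.
- The maximum of $m$ centered Gaussians of variance at most $v$ has mean at most $\sqrt{2v\log m}$.
- For $|S|=k$ we have $\mathbb E\|J_S\|\le b\sqrt k$, with $b$ an absolute constant.

The norm is $\sqrt2$-Lipschitz in the couplings, so
$$\mathbb P(\|J_S\|>x)\le e^{-x^2/16}\qquad\text{for }x\ge2b\sqrt k.\tag{A1}$$
There are at most $(eN/k)^k$ sets of size $k$. By a union bound, with probability at least $1-N^{-2}$ every nonempty $S$ satisfies
$$\|J_S\|\le C'\sqrt{|S|\log(eN/|S|)}\le C'\sqrt N.\tag{A2}$$

## Appendix B: The gain from merging small communities

**Lemma 4.** *There is an absolute $c>0$ such that the following holds for every large fourth power $\kappa$. If $S$ is a fixed set of $k$ nodes and $s$ is a scale with $\kappa s/2<k\le\kappa s$, then*
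$$\mathbb P\big(M(S)-M_s(S)\le12k\sqrt s\big)\le e^{-c\kappa^{1/4}k}.$$

*Proof.* We have $M_s(S)\le k\max_BJ(B)/|B|$, where $B$ ranges over the nonempty subsets of $S$ of size at most $s$. There are at most $(e\kappa)^s$ of these, and each ratio has variance at most $1/2$. Hence $\mathbb EM_s(S)\le k\sqrt{s\log(e\kappa)}$. Since $M_s(S)$ is $\sqrt{ks/2}$-Lipschitz,
$$\mathbb P\big(M_s(S)>2\kappa^{1/8}k\sqrt s\big)\le e^{-\kappa^{1/4}k}.$$

To bound $M(S)$ from below, start with $g=\kappa^{1/4}$ empty groups and examine the nodes in order. A node $v$ joins the first group $G$ with $J(v,G)\ge\sqrt{|G|}$. If there is no such group, it stays a singleton.

Given the earlier choices, a node stays a singleton with probability at most $\Phi(1)^g$, where $\Phi$ is the standard normal distribution function. The probability that at least $k/2$ nodes do so is at most $2^k\Phi(1)^{gk/2}$.

Otherwise more than $k/2$ nodes join groups. At most $k/8+g\le k/4$ of them join a group that has fewer than $k/(8g)$ members at that time. Every joining node contributes a nonnegative amount, so
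$$M(S)\ge\frac k4\sqrt{\frac k{8g}}\ge\frac{\kappa^{3/8}}{16}\,k\sqrt s .$$
For large $\kappa$ this exceeds $(2\kappa^{1/8}+12)k\sqrt s$. Adding the two failure probabilities proves the lemma. ∎
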